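# Distributionally Robust Optimization at Every Group's Own Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group Distributionally Robust Optimization (DRO) trains one model on $c$ groups of data that differ in size and in the geometry of their gradients. Standard analyses measure all groups in one norm. With ordinary mini-batches this can cost a factor of $c$ in sample size, and it makes every group converge at the speed of the rarest one. We prove that neither loss is necessary. For arbitrary convex geometries, one pass over the batches yields a model on which the risk of each group exceeds the minimax value by at most that group's own learning error. This error is set by the group's own geometry and sample size, and the other groups enter only through a logarithm. For the geometries of AdaGrad and one-sided Shampoo we give an explicit optimizer, `PACE`, that attains this guarantee without knowing the geometries. Its rate on a box is optimal up to logarithms, and we extend it to non-convex losses. We also prove that descent-ascent with any constant per-coordinate step sizes needs $\Omega(c)$ steps on problems where `PACE` needs $O(\log c)$.

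## 1 Introduction

Given groups with risks $F_1,\dots,F_c$, group DRO (Sagawa et al., 2020) seeks a model that attains

$$\Phi^*=\min_{\theta\in\Theta}\max_{i\le c}F_i(\theta). \tag{1}$$

Feoktistov et al. (2025) argue that a DRO method for Deep Learning should take adaptive steps, accept ordinary mini-batches and tolerate non-convexity. Their optimizer `ALSO` does all three and performs well. Its guarantee, however, has the same order in the accuracy as that of non-adaptive descent-ascent. This leaves a basic question open: *do the benefits of adaptivity survive when the objective is made robust?* There are three obstacles.

- **Groups have different geometries.** AdaGrad gains by fitting one preconditioner to the gradients. Different groups need different preconditioners, and the weights keep changing which groups matter.
- **Groups have different sizes.** Importance weighting of a rare group injects large noise into the parameters that all groups share.
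- **The optimizer does not choose the batch.** It cannot request more data from the group that is currently worst.

We show that all three can be overcome at a logarithmic cost. For example, let $\Theta$ be a box of side $R$ and let the risks be convex, with linearized losses bounded by $S$. Suppose group $i$ contributes $n_i$ samples, whose $j$-th gradient coordinate has second moment at most $\sigma_{ij}^2$. We find one model $\bar\theta$ such that, with high probability,

$$F_i(\bar\theta)\le \Phi^*+\tilde O\left(\frac{R\sum_j\sigma_{ij}+S}{\sqrt{n_i}}\right)\qquad\text{for all } i \text{ simultaneously.} \tag{2}$$

The first error term is the rate of AdaGrad trained on group $i$ alone. The second is the accuracy to which $n_i$ samples determine a single value of $F_i$.

The contributions are the following.

- **A general conversion.** For any compact convex domain and any gradient sets, each group attains the rate given by its own minimax online regret (Theorem 1).
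- **An adaptive optimizer.** `PACE` attains (2) and its matrix analogue without knowing the $\sigma_{ij}$ (Theorem 2). On a box it needs memory linear in the number of parameters plus the number of groups.
- **Non-convex guarantee.** Restarted `PACE` reaches near-stationarity in the $\ell_1$ or nuclear norm, at any batch size (Theorem 3).
- **Lower bounds.** The rate (2) is optimal up to logarithms, and constant preconditioners do not attain it even if the geometries are known (Section 6).

## 2 Background

The usual analysis of stochastic group DRO adds the regrets of two online learners, one for $\theta$ and one for the group weights (Nemirovski et al., 2009; Haghtalab et al., 2022; Soma et al., 2022; L. Zhang et al., 2023). If the groups are balanced and share a geometry, it gives the near-optimal sample size $\tilde O(c/\varepsilon^2)$.

In this argument the learner for $\theta$ faces arbitrary mixtures of the groups' gradients. That task can be far harder than any single group. Take $\Theta=[-1,1]^c$ and let the gradients of group $i$ be $\pm$ the $i$-th basis vector. Each group has regret $O(\sqrt T)$, whereas their union has regret of order $\min\{T,\sqrt{cT}\}$ for every learner. The resulting bound asks for $c/\varepsilon^2$ samples from *each* group. On-demand sampling lowers the total, but it may draw that many samples from a group that is not known in advance. Bound (2) asks for $\tilde O(1/\varepsilon^2)$ samples from each group.

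For unequal sample sizes, the closest result is that of L. Zhang et al. (2023). They obtain group-dependent rates in a common geometry by multiplying the risks by weights that depend on the sample sizes. This changes the objective and its optimal value. The benchmark in (2) remains $\Phi^*$.

If empirical risks converged uniformly at the required rate, (2) would follow by giving each group its own confidence interval. In stochastic convex optimization they do not: uniform convergence can need a sample size linear in the dimension (Feldman, 2016).

## 3 Problem Statement

An object $z$ has loss $f(\theta;z)$ and (sub)gradient $g(\theta;z)$. Group $i$ has distribution $\mathcal P_i$ and a continuous risk $F_i(\theta)=\mathbb E_{z\sim\mathcal P_i}f(\theta;z)$. We write $\nabla F_i(\theta)=\mathbb E_{z\sim \mathcal P_i}g(\theta;z)$ and $F=(F_1,\dots,F_c)$. As in Feoktistov et al. (2025), we allow both an uncertainty set and a KL penalty:

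$$\Phi^*=\min_{\theta\in\Theta}\Phi(\theta),\qquad \Phi(\theta)=\max_{\pi\in\mathcal D}\Big\{h(\theta,\pi):=\langle\pi,F(\theta)\rangle-\lambda\,\mathrm{KL}[\pi\|\hat\pi]\Big\}. \tag{3}$$

Here $\lambda\ge0$, the set $\Theta$ is finite-dimensional, convex and compact, and $\mathcal D$ is a closed convex subset of the simplex that contains $\hat\pi>0$. The full simplex with $\lambda=0$ gives (1). Weight decay and group-specific scale factors can be included in $f$.

**Assumption 1 (batches).** The batches are i.i.d. Given the group labels in a batch, each object of group $i$ has law $\mathcal P_i$. Group $i$ occurs in a batch with known probability $q_i$.

Over $T$ steps, group $i$ occurs in $n_i:=q_iT$ batches on average. If a batch consists of $B$ independent objects and the group's share of the data is at most $1/B$, then $n_i$ is within a factor of two of its expected number of samples.

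**Assumption 2 (bounded linearizations).** For all $\theta,u\in\Theta$ and all $z$, we have $|f(\theta;z)+\langle g(\theta;z),u-\theta\rangle|\le S$.

**Assumption 3 (convexity).** For all $\theta,u\in\Theta$ and all $i$, we have $F_i(u)\ge F_i(\theta)+\langle\nabla F_i(\theta),u-\theta\rangle$.

Assumption 3 is relaxed in Section 5.2. Throughout, $\ell\ge\log(8cT^2)$ is a parameter, and we assume $n_i\ge\ell$ for all $i$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, and $\tilde O$ also hides logarithms. We write $\mathbb E_t$ for expectation given the first $t-1$ batches.

**Definition 1.** A random output $\bar\theta$ has *error vector* $e\in\mathbb R^c$ if

$$\mathbb E\max_{\pi\in\mathcal D}\big\{h(\bar\theta,\pi)-\langle\pi,e\rangle\big\}\le\Phi^*. \tag{4}$$

This implies the usual bound $\mathbb E\Phi(\bar\theta)-\Phi^*\le\max_ie_i$. For problem (1) it also gives $\mathbb EF_i(\bar\theta)\le\Phi^*+e_i$ for each $i$.

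## 4 Online-to-Robust Conversion

We first give a template in which the update of $\theta$ is left open. A *step rule* chooses $\theta_1\in\Theta$ and maps $g_1,\dots,g_t$ to $\theta_{t+1}\in\Theta$. Let $H(a,b)=a\log(a/b)-a+b$.

**Algorithm 1 (post-step weighting).**

*Parameters:* a step rule and numbers $\Lambda_i$, by default $\Lambda_i=2ST/\sqrt{n_i\ell}$. Put $\Lambda_{t,i}=\Lambda_i+\lambda t$ and

$$\Omega_t(\pi)=\lambda t\,\mathrm{KL}[\pi\|\hat\pi]+\sum_i\Lambda_iH\Big(\pi_i,\frac{S}{c\Lambda_i}\Big).$$

*Initialization:* $Z_0=0\in\mathbb R^c$. For $t=1,\dots,T$:

1. Set $\pi_t=\arg\max_{\pi\in\mathcal D}\{\langle Z_{t-1},\pi\rangle-\Omega_t(\pi)\}$.
2. Draw a batch. Let $f_{t,i}$ and $g_{t,i}$ be the mean loss and gradient at $\theta_t$ of its objects from group $i$, or zero if there are none.
3. Pass $g_t=\sum_i\pi_{t,i}\,g_{t,i}/q_i$ to the step rule and receive $\theta_{t+1}$.
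4. Set $y_{t,i}=\big(f_{t,i}+\langle g_{t,i},\theta_{t+1}-\theta_t\rangle\big)/q_i$.
5. Set $Z_{t,i}=Z_{t-1,i}+\Lambda_{t,i}\log(1+y_{t,i}/\Lambda_{t,i})$.

*Output:* $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

**Discussion.** The important line is Line 4. The weights respond to the linearized loss *after* the step, on the batch that produced the step. The model is thus scored after seeing its gradient, and it can have almost no regret in any geometry. In exchange, the loss of group $i$ is understated by $\langle g_{t,i},\theta_t-\theta_{t+1}\rangle$.

The weights compete only with fixed distributions, so this error is summed over time *for one group at a time*. We therefore need a trajectory whose total movement is small in each group's geometry. At any given step it may move a lot in some of them.

**Definition 2.** A step rule has *prices* $\rho_1,\dots,\rho_c\ge0$ if the following hold when it is used in Algorithm 1.

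- (a) $\sum_t\langle g_t,\theta_{t+1}-u\rangle\le S$ for all $u\in\Theta$.
- (b) $\sum_t\langle g_{t,i},\theta_t-\theta_{t+1}\rangle\le n_i\rho_i+\sum_tY_{t,i}$ for each $i$. Here $Y_{t,i}\in[0,2S]$ is determined by the first $t$ batches, and $\mathbb E_tY_{t,i}\le q_i\rho_i$.

**Proposition 1.** *Let Assumptions 1–3 hold and let the step rule have prices $\rho_i$. Then the output of Algorithm 1 has error vector*

$$e_i=3\rho_i+CS\sqrt{\ell/n_i}.$$

*If $\ell\ge\log(8cT^2/\delta)$, the variant in Appendix A.4 satisfies (4) without the expectation, with probability at least $1-\delta$, for $e_i=3\rho_i+CS\ell^{3/2}/\sqrt{n_i}$.*

It remains to find one rule that charges every group a small price. Suppose the gradients of group $i$ lie in a symmetric convex compact set $\mathcal G_i$. Its minimax regret is

$$V_i(k)=\inf_{\text{learners}}\ \sup_{\gamma_1,\dots,\gamma_k\in\mathcal G_i}\ \sup_{u\in\Theta}\ \sum_{s=1}^k\langle\gamma_s,u_s-u\rangle,$$

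where the learner picks $u_s\in\Theta$ after seeing $\gamma_1,\dots,\gamma_{s-1}$. Online-to-batch conversion learns group $i$ alone to accuracy $V_i(k)/k$ from $k$ samples.

**Theorem 1.** *Let Assumptions 1–3 hold and put $k_i=\lfloor n_i/\ell\rfloor$. For any $\Theta$ and any $\mathcal G_1,\dots,\mathcal G_c$ there is a step rule with prices $12V_i(k_i)/k_i$. Algorithm 1 with this rule has error vector*

$$e_i=O\left(\frac{V_i(k_i)}{k_i}+S\sqrt{\frac{\ell}{n_i}}\right).$$

The proofs are in Appendices A and B.

**Discussion.** No relation between the sets $\mathcal G_i$ is assumed. Suppose each group has enough data for online-to-batch conversion and for estimating a loss value, both to accuracy $\varepsilon$. Then logarithmically more data from each group suffices to solve the robust problem to accuracy $O(\varepsilon)$. If some groups have too little data, or a geometry in which learning is hopeless, the guarantees of the other groups still hold.

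## 5 PACE: Post-step Adaptive Correction of wEights

The rule of Theorem 1 uses the sets $\mathcal G_i$ and need not be efficient. We now give an explicit rule that uses no information about the individual geometries.

Write $\theta$ as a block-diagonal matrix with $d$ rows, for example with one block per layer. Let $\|\cdot\|$ be the operator norm and $\|\cdot\|_*$ the nuclear norm. Let $R>0$ bound the diameter of $\Theta$ in $\|\cdot\|$, and put $\|v\|_P^2=\operatorname{tr}(v^\top Pv)$. Blocks of size $1\times1$ give the $\ell_\infty$ and $\ell_1$ norms. A single row gives the Euclidean norm.

**Algorithm 2 (`PACE`).** Run Algorithm 1 from any $\theta_1\in\Theta$, with $P_1=\frac{S}{dR^2}I$ and the step rule

$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{\langle g_t,\theta\rangle+\tfrac12\|\theta-\theta_t\|_{P_t}^2\Big\},$$

$$v_t=\theta_{t+1}-\theta_t,\qquad P_{t+1}=P_t+\frac{P_t^{1/2}v_tv_t^\top P_t^{1/2}}{2R^2}.$$

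**Discussion.** On a box this is a clipped coordinate-wise step, followed by $P_{t+1,j}=P_{t,j}(1+v_{t,j}^2/2R^2)$. That is the movement-based AdaGrad update of Ene, Nguyen and Vladu (2021).

An iteration needs one backward pass for $g_t$ and one forward-mode directional derivative for Line 4. No per-group gradient or preconditioner is stored. When $\mathcal D$ is the simplex, Line 1 reduces to solving one scalar equation for the normalizing constant.

### 5.1 Convergence of PACE

**Assumption 4 (own geometry).** For each $i$ there is $\Sigma_i\succeq0$ such that $\mathbb E_{z\sim\mathcal P_i}[g(\theta;z)g(\theta;z)^\top]\preceq\Sigma_i$ for all $\theta$. Put $\Gamma_i=\operatorname{tr}\Sigma_i^{1/2}$.

For $1\times1$ blocks we can take $\Gamma_i=\sum_j\sigma_{ij}$, as in (2).

**Theorem 2.** *Let Assumptions 1–4 hold and let $\ell\ge\log(8cdT^2)$. The step rule of `PACE` has prices $R\Gamma_i\ell/\sqrt{n_i}$, and the output has error vector*

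$$e_i=O\left(\frac{\ell R\,\Gamma_i+\sqrt\ell\,S}{\sqrt{n_i}}\right).$$

*For $1\times1$ blocks, the factor $\ell$ multiplying $R\Gamma_i$ improves to $\sqrt\ell$ in both statements.*

The proof is in Appendix C. Together with the second part of Proposition 1, it gives (2).

**Discussion.** The quantity $R\Gamma_i/\sqrt{n_i}$ is the rate of AdaGrad (Duchi et al., 2011) or one-sided Shampoo (Xie et al., 2025) on group $i$ alone. `PACE` attains it for all groups with a single preconditioner.

For balanced groups and batch size $B\le c$, accuracy $\varepsilon$ takes $\tilde O\big(c(R^2\max_i\Gamma_i^2+S^2)/\varepsilon^2\big)$ samples. A common geometry $\Sigma\succeq\Sigma_1,\dots,\Sigma_c$ would replace $\max_i\Gamma_i^2$ by $(\operatorname{tr}\Sigma^{1/2})^2$. In the example of Section 2 this is at least $c$ times larger.

### 5.2 Non-convex losses

Now let $\theta$ be unconstrained. We replace convexity by a condition that every $L$-smooth risk satisfies.

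**Assumption 5 (weak convexity).** For all $\theta,u$ and all $i$, we have $F_i(u)\ge F_i(\theta)+\langle\nabla F_i(\theta),u-\theta\rangle-\frac L2\|u-\theta\|^2$.

We measure stationarity by

$$\mathcal S_r(\theta)=\frac1r\Big(\Phi(\theta)-\min_{\|u-\theta\|\le r}\Phi(u)\Big).$$

If $\mathcal S_r(\theta)<\varepsilon$, then $\Phi(u)+\varepsilon\|u-\theta\|$ has its minimum over this ball in the interior. Hence some point within distance $r$ of $\theta$ has a gradient (in general, a Clarke subgradient) of $\|\cdot\|_*$-norm at most $\varepsilon$.

**Theorem 3.** *Let Assumptions 1, 4 and 5 hold. Put $\Gamma=\max_i\Gamma_i$, $q=\min_iq_i$ and $\Delta_\Phi=\Phi(\theta^0)-\inf\Phi$. For $0<\varepsilon\le\min\{\Gamma,\sqrt{L\Delta_\Phi}\}$, let*

$$r=\frac{\varepsilon}{32L},\qquad \bar\lambda=\max\Big\{\min\{\lambda,S\},\frac{\varepsilon^2}{L}\Big\},$$

*and let Assumption 2 hold whenever $\|u-\theta\|\le2r$. Let $\theta^{k+1}$ be the output of `PACE` on the ball of radius $r$ around $\theta^k$, with the parameters in Appendix D. After*

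$$\tilde O\left(\frac{L\Delta_\Phi}{q\,\varepsilon^4}\Big(\Gamma^2+\frac{LS^2}{\bar\lambda}\Big)\right)$$

*batches in total, a uniformly chosen center $\theta^k$ satisfies $\mathbb E\,\mathcal S_r(\theta^k)\le\varepsilon$.*

**Discussion.** The bound again involves only the hardest single geometry, and the dimension appears explicitly only in logarithms. For small fixed $\lambda$ the sample size scales as $\lambda^{-1}\varepsilon^{-4}$, even with batch size one. The bound for `ALSO` scales as $\lambda^{-4}\varepsilon^{-4}$ and needs batches of order $\varepsilon^{-2}$, although its criterion is the Euclidean gradient at the output itself.

The scaling $\lambda^{-1}\varepsilon^{-4}$ is known in Euclidean geometry (X. Zhang et al., 2022). What Theorem 3 adds is the adaptation to a different unknown geometry for each group.

## 6 Lower Bounds

Both statements concern problem (1) and are proved in Appendix E. The first transfers the standard single-group bound (see Duchi, Jordan and McMahan, 2013).

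**Proposition 2.** *Let $\Theta=[-R/2,R/2]^d$, let the batch size be one, and fix the numbers $\sigma_{kj}$ and a group $i$. For every method there is an instance of Assumptions 1–4 with $S=R\Gamma_i/2$ on which the output $\hat\theta\in\Theta$ satisfies*

$$\mathbb EF_i(\hat\theta)-\Phi^*\ge \frac{R\Gamma_i}{24\sqrt{n_i}}.$$

Thus Theorem 2 is tight on a box up to a factor of order $\sqrt\ell$.

For a single group with known $\sigma_j$, constant step sizes $\eta_j\propto1/\sigma_j$ already attain the AdaGrad rate. Adaptivity then only saves tuning. With many groups this is no longer so.

Consider descent-ascent on $[-1,1]^{c+1}$, with coordinates $0,\dots,c$ and one sample from each group per batch. It starts from $\theta_1=0$ and uniform $\pi_1$, iterates

$$\theta_{t+1,j}=\operatorname{clip}\Big(\theta_{t,j}-\eta_j\sum_i\pi_{t,i}[g_{t,i}]_j\Big),\qquad \pi_{t+1,i}\propto\pi_{t,i}\,e^{\eta f_{t,i}}, \tag{5}$$

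and returns the average $\bar\theta$ of $\theta_1,\dots,\theta_T$.

**Proposition 3.** *Consider convex instances with $S=18$, $\sigma_{i0}=1$, $\sigma_{ii}=\sqrt7$ and all other $\sigma_{ij}=0$. Let $T$ be even, with $4\le T\le c/8$. For all step sizes $\eta,\eta_0,\dots,\eta_c\ge0$, there is such an instance on which method (5) has $\mathbb E\Phi(\bar\theta)-\Phi^*\ge3/16$.*

On this whole class, Theorem 2 gives `PACE` an error of $O(\sqrt{\log(cT)/T})$.

## 7 Limitations

The results are theoretical, and we report no experiments. The preconditioner is of AdaGrad type, and we prove nothing about Adam or `ALSO` themselves. `PACE` needs $S$, $R$, $T$ and the frequencies $q_i$. For matrix blocks each step solves a constrained convex quadratic problem.

The bounds count batches, so they do not credit a group for appearing many times in one batch. Proposition 3 covers method (5), not every non-adaptive method. We do not claim that Theorem 3 is optimal: for $\lambda=0$ it scales as $\varepsilon^{-6}$, while $\varepsilon^{-5}$ is known in Euclidean geometry under stronger smoothness assumptions (J. Zhang and Xiao, 2020).

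## 8 Related Work

**Adaptive methods.** Step sizes driven by the movement of the iterates come from Bach and Levy (2019) and Ene et al. (2021). We use the fact that such steps have polylogarithmic total squared movement in every direction. Matrix preconditioning follows Gupta et al. (2018) and Xie et al. (2025). Zhai et al. (2026) study adaptive orthogonalized updates for general minimax problems.

**Regularizers.** The construction of a regularizer from martingales in Appendix B follows Pisier (1975) and Srebro, Sridharan and Tewari (2011). Mixing one regularizer per constraint with changing weights is inspired by area convexity for box-simplex games (Sherman, 2017; Jambulapati and Tian, 2023). There the problem is bilinear and deterministic, and the mixing weights are the dual variables. Our mixing weights grow with the movement that each group has seen.

**Weighting.** Lines 1 and 5 combine the Prod update (Cesa-Bianchi et al., 2007) with multi-scale entropy (Bubeck et al., 2017; Chen, Luo and Wei, 2021). Appendix A.4 cancels a fluctuation with a negative regret term, an idea used by Agarwal et al. (2017).

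## 9 Conclusion

Up to logarithms, robust convex learning from ordinary batches requires of each group only the data needed to learn that group by online-to-batch conversion and to estimate its loss. Two ingredients achieve this: the groups are scored after the step, and the step slows down in every geometry in which it has already moved. For the usual adaptive geometries one shared preconditioner does this for all groups at once. This gives a provable reason to use adaptive updates in DRO.

## Appendix A. Proof of Proposition 1

For use in Appendix D, we allow any $\Lambda_i\in[2S/q_i,\,2ST]$. The default value lies in this range because $n_i\ge\ell$. We also allow the inequality in Assumption 3 to fail by at most $\nu\ge0$. Applying it at a convex combination gives

$$F_i\Big(\sum_ka_ku_k\Big)\le\sum_ka_kF_i(u_k)+\nu. \tag{6}$$

Let $\varphi(z)=\max_{\pi\in\mathcal D}\{\langle\pi,z\rangle-\lambda\mathrm{KL}[\pi\|\hat\pi]\}$, so that $\Phi=\varphi\circ F$. The function $\varphi$ is convex and nondecreasing, and $\varphi(z+a\mathbf 1)=\varphi(z)+a$. Inequality (4) says $\mathbb E\varphi(F(\bar\theta)-e)\le\Phi^*$.

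Let $I_{t,i}$ indicate that batch $t$ contains group $i$. By Assumption 2 and $q_i\ge1/T$, for all $u,u'\in\Theta$,

$$|y_{t,i}|\le \frac{SI_{t,i}}{q_i}\le\frac{\Lambda_i}2,\qquad|\langle g_{t,i},u-u'\rangle|\le2S,\qquad|\langle g_t,u-u'\rangle|\le2ST. \tag{7}$$

### A.1 A pathwise inequality

Fix a minimizer $\theta^*$ of $\Phi$ on $\Theta$. Let $y^*_{t,i}$ be $y_{t,i}$ with $\theta^*$ in place of $\theta_{t+1}$. Define $\bar F=\frac1T\sum_tF(\theta_t)$ and

$$x_i=\frac1{n_i}\sum_t\big(f_{t,i}-q_iF_i(\theta_t)\big),\qquad b_i=\frac1{n_i}\sum_t\langle g_{t,i},\theta_t-\theta_{t+1}\rangle,$$

$$p_i=\frac1T\sum_t\frac{y_{t,i}^2}{\Lambda_{t,i}}+\frac{\ell\Lambda_i}T.$$

Note that $\frac1T\sum_ty_t=\bar F+x-b$.

**Lemma 1.** *On every run,*

$$\varphi(\bar F+x-b-p)\le\Phi^*+\nu+\frac{2S}T+\frac1T\sum_t\langle\pi_t,y_t^*-\mathbb E_ty_t^*\rangle. \tag{8}$$

*Proof.* Let $W_t=\max_{\pi\in\mathcal D}\{\langle Z_t,\pi\rangle-\Omega_t(\pi)\}$. Then $W_0\le0$, since $H\ge0$.

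The point $\pi_t$ has positive entries, because $\mathcal D$ contains a positive vector and the entropy has infinite slope at zero. The Bregman divergence of $\Omega_t$ is $\sum_i\Lambda_{t,i}H(\pi_i,\pi'_i)$. Optimality in Line 1 therefore gives, for all $\pi\in\mathcal D$,

$$\langle Z_{t-1},\pi\rangle-\Omega_t(\pi)\le\langle Z_{t-1},\pi_t\rangle-\Omega_t(\pi_t)-\sum_i\Lambda_{t,i}H(\pi_i,\pi_{t,i}).$$

Add $\langle Z_t-Z_{t-1},\pi\rangle$ to both sides and use

$$\sup_{a\ge0}\{as-\Lambda H(a,a')\}=\Lambda a'(e^{s/\Lambda}-1).$$

For the increment in Line 5, this supremum equals $\pi_{t,i}y_{t,i}$. Hence

$$W_t\le W_{t-1}-\lambda\mathrm{KL}[\pi_t\|\hat\pi]+\langle\pi_t,y_t\rangle. \tag{9}$$

Next, $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, and

$$\Omega_0(\pi)\le\sum_i\pi_i\Lambda_i\log(c\Lambda_i/S)+S\le\ell\sum_i\pi_i\Lambda_i+S.$$

It follows that $W_T\ge T\varphi(\bar F+x-b-p)-S$.

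By Definition 2(a), $\sum_t\langle\pi_t,y_t\rangle\le\sum_t\langle\pi_t,y_t^*\rangle+S$. By approximate convexity, $\mathbb E_ty^*_{t,i}\le F_i(\theta^*)+\nu$, so

$$\langle\pi_t,\mathbb E_ty^*_t\rangle-\lambda\mathrm{KL}[\pi_t\|\hat\pi]\le\Phi^*+\nu.$$

Summing (9) over $t$ proves the lemma. ∎

### A.2 Concentration

We use two bounds for an adapted sequence $X_t$. First, suppose $|X_t|\le MI_{t,i}$. The centered increments are bounded by $2M$, and their conditional variances sum to at most $M^2n_i$. Freedman's (1975) inequality bounds the probability that their sum exceeds $s$ in absolute value by $2\exp\big(-s^2/(2M^2n_i+4Ms/3)\big)$. Since $n_i\ge\ell$,

$$\mathbb P\Big(\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|>3M\sqrt{n_i\ell}\Big)\le2e^{-3\ell/2}. \tag{10}$$

Second, suppose $0\le X_t\le M$. Then $\mathbb E_te^{X_t/M}\le\exp(2\mathbb E_tX_t/M)$, and Markov's inequality gives

$$\mathbb P\Big(\sum_tX_t>2\sum_t\mathbb E_tX_t+M\ell\Big)\le e^{-\ell}. \tag{11}$$

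Apply (10) to $f_{t,i}$. Apply (11) to $Y_{t,i}$ and to $y_{t,i}^2/\Lambda_{t,i}$, which is at most $S/q_i$ and has conditional mean at most $S^2/(q_i\Lambda_{t,i})$. Outside an event of probability at most $4ce^{-\ell}\le T^{-2}$, we get for all $i$

$$|x_i|\le3S\sqrt{\frac\ell{n_i}},\qquad b_i\le3\rho_i+\frac{2S\ell}{n_i},\qquad p_i\le\frac{2S^2}{n_i}\sum_t\frac1{\Lambda_{t,i}}+\frac{S\ell}{n_i}+\frac{\ell\Lambda_i}T. \tag{12}$$

By (7), none of these three quantities ever exceeds its bound by more than $2ST$. The exceptional event therefore contributes $O(S/T)$ in expectation.

### A.3 The bound in expectation

With the default $\Lambda_i$, (12) gives $p_i\le4S\sqrt{\ell/n_i}$. Thus

$$b_i+p_i-x_i\le3\rho_i+9S\sqrt{\ell/n_i}.$$

The last term of (8) has mean zero, because $\pi_t$ is determined by the earlier batches. Also $F(\bar\theta)\le\bar F+\nu\mathbf 1$ by (6), and $S/T\le S\sqrt{\ell/n_i}$. Taking expectations in (8) yields

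$$\mathbb E\varphi\big(F(\bar\theta)-e\big)\le\Phi^*+2\nu,\qquad e_i=3\rho_i+CS\sqrt{\ell/n_i}. \tag{13}$$

The case $\nu=0$ is the first claim. ∎

### A.4 The bound with high probability

Let $K_i=6ST\sqrt{\ell/n_i}$, $m_{0,i}=1/(cT)$ and $m_{t,i}=\max\{m_{t-1,i},\pi_{t,i}\}$. Change Algorithm 1 in two places.

- In Line 1, also subtract the convex differentiable function $\chi_t(\pi)=\sum_iK_i\int_0^{\pi_i}(1-m_{t-1,i}/s)_+\,ds$.
- In Line 5, also subtract $\beta_{t,i}:=\partial_i\chi_t(\pi_t)=K_i(1-m_{t-1,i}/m_{t,i})$.

By first-order optimality, $\pi_t$ maximizes $\langle Z_{t-1}-\beta_t,\pi\rangle-\Omega_t(\pi)$ on $\mathcal D$. So (9) holds with $y_t-\beta_t$ in place of $y_t$. Moreover,

$$\sum_t\beta_{t,i}\le K_i\log(cT),\qquad\sum_t\pi_{t,i}\beta_{t,i}=K_i(m_{T,i}-m_{0,i}).$$

Thus (8) holds with $p_i$ increased by $K_i\ell/T$ and the right side decreased by $\frac1T\sum_iK_i(m_{T,i}-m_{0,i})$.

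For each $i$ and each level $m=2^j/(cT)$ with $0\le j\le\lceil\log_2(cT)\rceil$, apply (10) to $X_t=\pi_{t,i}\mathbf 1[\pi_{t,i}\le m]\,y^*_{t,i}$, with $M=mS/q_i$. There are at most $2T$ levels, since $T\ge\ell$. All these bounds and (12) hold together with probability at least $1-c(4+4T)e^{-\ell}\ge1-\delta$.

On this event, a level $m\in[m_{T,i},2m_{T,i}]$ gives

$$\sum_t\pi_{t,i}(y^*_{t,i}-\mathbb E_ty^*_{t,i})\le K_im_{T,i}.$$

With $\nu=0$, the right side of the modified (8) is therefore at most

$$\Phi^*+\frac{2S}T+\frac1T\sum_iK_im_{0,i}\le\Phi^*+\frac{8S}T.$$

Since $K_i\ell/T=6S\ell^{3/2}/\sqrt{n_i}$, the second claim follows from (6) and (12). ∎

## Appendix B. Proof of Theorem 1

Write $V_i=V_i(k_i)$ and define

$$\|v\|_i=\max_{\gamma\in\mathcal G_i}\langle\gamma,v\rangle,\qquad D_i(v)=\big(\|v\|_i-4V_i/k_i\big)_+.$$

If $V_i=0$, then $\|\cdot\|_i$ vanishes on $\Theta-\Theta$ and group $i$ has price zero under any rule. Such groups are left out of the construction.

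### B.1 A regularizer for one group

**Lemma 2.** *There is a lower semicontinuous $\psi_i:\Theta\to[0,2V_i]$ such that, for all $u,u'\in\Theta$,*

$$\psi_i(u)+\psi_i(u')-2\psi_i\Big(\frac{u+u'}2\Big)\ge D_i(u-u'). \tag{14}$$

*Proof.* Drop the index $i$ and put $a=2V/k$. Consider finite martingales $M_j=M_{j-1}+\epsilon_jv_j$, $j\le N$, that stay in $\Theta$. Here the $\epsilon_j$ are independent uniform signs, and $v_j$ depends only on $\epsilon_1,\dots,\epsilon_{j-1}$. Let $s(u)$ be the supremum of $\mathbb E\sum_j(\|v_j\|-a)_+$ over all such martingales with $M_0=u$.

We claim that $s\le2V$. Call step $j$ *long* if $\|v_j\|>a$, which is decided before $\epsilon_j$ is drawn. At each of the first $k$ long steps, present an online learner with the loss vector $-\epsilon_j\gamma_j$, where $\gamma_j\in\mathcal G$ is chosen from $v_j$ so that $\langle\gamma_j,v_j\rangle=\|v_j\|$. If there are fewer than $k$ long steps, pad with zeros.

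Every learner has expected loss zero on this sequence. Since $\mathbb E[\epsilon_jM_N\mid\epsilon_1,\dots,\epsilon_{j-1}]=v_j$, comparison with the point $M_N$ gives

$$\mathbb E\sum_{\text{first $k$ long steps}}\|v_j\|\le V.$$

In particular, a $k$-th long step occurs with probability at most $V/(ka)=\frac12$. After it, the process is again a martingale of the same kind. Let $s_N<\infty$ be the supremum over all starting points and all lengths at most $N$. Then $s_N\le V+s_N/2$, which proves the claim.

Starting from the midpoint of $u$ and $u'$, take one step to $u$ or $u'$ and continue almost optimally from there. This shows

$$s\Big(\frac{u+u'}2\Big)\ge\Big(\frac{\|u-u'\|}2-a\Big)_++\frac{s(u)+s(u')}2.$$

So $2V-s$ satisfies (14). Its lower semicontinuous envelope $\psi$ has values in $[0,2V]$. It also satisfies (14), as one sees by passing to the limit along sequences that realize $\psi(u)$ and $\psi(u')$. ∎

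### B.2 Mixing the regularizers

Set $w_{0,i}=w_{1,i}=S/(4cV_i)$. For $t\ge0$, let $\theta_{t+1}$ be a measurably chosen minimizer over $\Theta$ of

$$\Psi_t(\theta)=\sum_{s=1}^t\langle g_s,\theta\rangle+\sum_iw_{t,i}\psi_i(\theta).$$

For $t\ge1$, put $v_t=\theta_{t+1}-\theta_t$ and

$$w_{t+1,i}=w_{t,i}\Big(1+\frac{D_i(v_t)}{8V_i}\Big).$$

By (14), $D_i(v_t)\le4V_i$, so each factor lies in $[1,\frac32]$.

*Property (a).* The point $\theta_t$ minimizes $\Psi_{t-1}$. Comparing it with the midpoint of $\theta_t$ and $\theta_{t+1}$ and using (14), we get

$$\Psi_{t-1}(\theta_{t+1})\ge\Psi_{t-1}(\theta_t)+\sum_iw_{t-1,i}D_i(v_t).$$

Also $\Psi_t\ge\Psi_{t-1}+\langle g_t,\cdot\rangle$, and

$$w_{t-1,i}D_i(v_t)\ge\tfrac12w_{t,i}D_i(v_t)=4V_i(w_{t+1,i}-w_{t,i}).$$

Therefore

$$\langle g_t,\theta_{t+1}\rangle\le\Psi_t(\theta_{t+1})-\Psi_{t-1}(\theta_t)-4\sum_iV_i(w_{t+1,i}-w_{t,i}).$$

Sum over $t$, and use $\Psi_0\ge0$ and $\Psi_T(\theta_{T+1})\le\sum_t\langle g_t,u\rangle+2\sum_iV_iw_{T+1,i}$. This gives

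$$\sum_t\langle g_t,\theta_{t+1}-u\rangle\le S-2\sum_iV_iw_{T+1,i}, \tag{15}$$

which implies (a).

*Property (b).* By (7), the left side of (15) is at least $-2ST^2$. Hence $w_{T+1,i}/w_{1,i}\le6cT^2\le e^\ell$. Since $\log(1+s)\ge2s/3$ on $[0,\frac12]$, we obtain

$$\sum_tD_i(v_t)\le12V_i\ell\le n_i\cdot\frac{12V_i}{k_i}.$$

Finally, $g_{t,i}\in\mathcal G_i$, so

$$\langle g_{t,i},-v_t\rangle\le D_i(v_t)+Y_{t,i},\qquad Y_{t,i}=I_{t,i}\min\{4V_i/k_i,\,2S\}.$$

Thus (b) holds with $\rho_i=12V_i/k_i$, and Proposition 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2

*Property (a).* Optimality of the step gives

$$\langle g_t,\theta_{t+1}-u\rangle\le\tfrac12\|u-\theta_t\|^2_{P_t}-\tfrac12\|u-\theta_{t+1}\|_{P_t}^2-\tfrac12\|v_t\|^2_{P_t}.$$

Let $E_t=P_{t+1}-P_t\succeq0$. Then $\frac12\|v_t\|^2_{P_t}=R^2\operatorname{tr}E_t$. Also $\|u-\theta\|_E^2\le R^2\operatorname{tr}E$ for all $E\succeq0$ and $\theta\in\Theta$. Summing over $t$,

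$$\sum_t\langle g_t,\theta_{t+1}-u\rangle\le\tfrac12R^2\operatorname{tr}P_{T+1}-R^2\operatorname{tr}(P_{T+1}-P_1)=S-\tfrac12R^2\operatorname{tr}P_{T+1}.$$

This implies (a). The left side is at least $-2ST^2$ by (7). Writing $P_1=\kappa I$ and $\bar\kappa=\kappa e^\ell$, we conclude that $P_{T+1}\preceq6dT^2\kappa I\preceq\bar\kappa I$.

**Lemma 3.** *We have $\sum_tv_tv_t^\top\preceq QI$ with $Q=4R^2\ell^2$. For $1\times1$ blocks this holds with $Q=4R^2\ell$.*

*Proof.* Let $B_t=v_tv_t^\top/(2R^2)=P_t^{-1/2}E_tP_t^{-1/2}$, so that $B_t\preceq\frac12I$. For $1\times1$ blocks, $\prod_t(1+B_{t,jj})\le e^\ell$. This gives $\sum_tB_{t,jj}\le\frac32\ell$, which suffices.

In general, for $s>0$ put $X_t=P_t+sI$. Since $0\preceq E_t\preceq X_t$, we have $X_t^{-1}E_tX_t^{-1}\preceq2(X_t^{-1}-X_{t+1}^{-1})$. Hence

$$\sum_tX_t^{-1}E_tX_t^{-1}\preceq\frac{2\bar\kappa}{(\kappa+s)(\bar\kappa+s)}\,I.$$

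We use the representation $P^{-1/2}=a\int_0^\infty(P+sI)^{-1}s^{-1/2}\,ds$, where $a=1/3.14\ldots<\frac13$. For a unit vector $\xi$, Minkowski's inequality gives

$$\Big(\sum_t\xi^\top B_t\xi\Big)^{1/2}=\Big(\sum_t\|E_t^{1/2}P_t^{-1/2}\xi\|_2^2\Big)^{1/2}\le\frac{\sqrt2}3\int_0^\infty\sqrt{\frac{\bar\kappa}{s(\kappa+s)(\bar\kappa+s)}}\,ds.$$

The intervals $[0,\kappa]$, $[\kappa,\bar\kappa]$ and $[\bar\kappa,\infty)$ contribute at most $2$, $\ell$ and $2$ to the integral. As $\ell\ge2$, the right side is at most $\sqrt2\,\ell$. ∎

*Property (b).* Let $A=\Sigma_i^{1/2}/\Gamma_i$, so that $\operatorname{tr}A=1$. The case $\Gamma_i=0$ is trivial. The columns of $g_{t,i}$ lie almost surely in the range of $A$, and $A^{-1}$ denotes the inverse on that range. For $\mu>0$, Young's inequality and (7) give

$$\langle g_{t,i},-v_t\rangle\le\mu\|v_t\|_A^2+Y_{t,i},\qquad Y_{t,i}=\min\Big\{\frac{\|g_{t,i}\|^2_{A^{-1}}}{4\mu},\,2S\Big\}.$$

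By Lemma 3, $\sum_t\|v_t\|_A^2\le Q$. By Assumption 4 and Jensen's inequality,

$$\mathbb E_t\|g_{t,i}\|^2_{A^{-1}}\le q_i\operatorname{tr}(A^{-1}\Sigma_i)=q_i\Gamma_i^2.$$

The choice $\mu=\frac12\Gamma_i\sqrt{n_i/Q}$ gives (b) with $\rho_i=\frac12\Gamma_i\sqrt{Q/n_i}$. Proposition 1 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Condition on $\theta^k$. Let $\Theta$ be the ball of radius $r$ around it, and let $\Phi^*$ be the minimum of $\Phi$ on this ball. Appendices A and C apply with $R=2r$ and $\nu=2Lr^2$. Put $n=qT$ and $\ell=\log(8cdT^2)$.

*Case $\bar\lambda=\varepsilon^2/L$.* Use the default $\Lambda_i$. By (13),

$$\mathbb E\Phi(\bar\theta)-\Phi^*\le2\nu+O\Big(\frac{r\Gamma\ell}{\sqrt n}+S\sqrt{\frac\ell n}\Big). \tag{16}$$

*Case $\bar\lambda=\min\{\lambda,S\}>\varepsilon^2/L$.* Use $\Lambda_i=2S/q_i$. Since $\sum_t1/\Lambda_{t,i}\le\ell/\lambda$, (8) and (12) give

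$$\mathbb E\varphi(\bar F+x)\le\Phi^*+\nu+O\Big(\frac{r\Gamma\ell}{\sqrt n}+\frac{S^2\ell}{\bar\lambda n}\Big). \tag{17}$$

It remains to remove $x$. We have $\mathbb Ex=0$. By (10) and $|x_i|\le2ST$, we also have $\mathbb E\|x\|_\infty^2=O(S^2\ell/n)$.

Let $\pi(z)=\nabla\varphi(z)$ be the maximizer that defines $\varphi(z)$. Let $z^\circ$ minimize $\varphi$ over the convex hull of $F(\Theta)$, and put $\pi^\circ=\pi(z^\circ)$. This vector is deterministic given $\theta^k$. By (6), $\varphi(z^\circ)\ge\Phi^*-\nu$.

Optimality of $z^\circ$ gives $\langle\pi^\circ,\bar F-z^\circ\rangle\ge0$. The KL divergence is 1-strongly convex in $\ell_1$, so

$$\varphi(\bar F)\ge\langle\pi^\circ,\bar F\rangle-\lambda\mathrm{KL}[\pi^\circ\|\hat\pi]+\frac\lambda2\|\pi(\bar F)-\pi^\circ\|_1^2\ge\varphi(z^\circ)+\frac\lambda2\|\pi(\bar F)-\pi^\circ\|_1^2.$$

Convexity of $\varphi$ and Young's inequality then give

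$$\varphi(\bar F+x)\ge\varphi(\bar F)+\langle\pi(\bar F),x\rangle\ge\frac{\varphi(\bar F)+\varphi(z^\circ)}2+\langle\pi^\circ,x\rangle-\frac{\|x\|_\infty^2}\lambda.$$

Take expectations, and use (17) and $\Phi(\bar\theta)\le\varphi(\bar F)+\nu$:

$$\mathbb E\Phi(\bar\theta)-\Phi^*\le4\nu+O\Big(\frac{r\Gamma\ell}{\sqrt n}+\frac{S^2\ell}{\bar\lambda n}\Big). \tag{18}$$

*Restarts.* We have $4\nu=\varepsilon r/4$. Take the least $T$ such that

$$qT\ge \frac{C\ell^2}{\varepsilon^2}\Big(\Gamma^2+\frac{LS^2}{\bar\lambda}\Big).$$

Then $n\ge\ell$, because $\varepsilon\le\Gamma$. For large enough $C$, the $O(\cdot)$ term in (16) or (18) is at most $\varepsilon r/4$. In both cases,

$$\mathbb E\Phi(\theta^{k+1})\le\mathbb E\big[\Phi(\theta^k)-r\,\mathcal S_r(\theta^k)\big]+\frac{\varepsilon r}2.$$

Summing over $N=\lceil64L\Delta_\Phi/\varepsilon^2\rceil$ restarts gives $\frac1N\sum_{k<N}\mathbb E\,\mathcal S_r(\theta^k)\le\varepsilon$. The total number of batches is $NT$. ∎

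## Appendix E. Proofs of the Lower Bounds

### E.1 Proof of Proposition 2

Let $a=1/(4\sqrt{n_i})$ and $s\in\{\pm1\}^d$. Give group $i$ the loss $\sum_j\sigma_{ij}z_j\theta_j$, where the $z_j\in\{\pm1\}$ are independent with means $as_j$. Give every other group the constant loss $-S$. Then $\Phi=F_i$, and

$$F_i(\theta)-\Phi^*\ge\frac{aR}2\sum_j\sigma_{ij}\mathbf 1[s_j\theta_j\ge0].$$

Flipping $s_j$ changes the law of the data by KL divergence $n_ia\log\frac{1+a}{1-a}\le\frac3{16}$. By Pinsker's inequality, the total variation distance is below $\frac13$. For uniformly random $s$, each indicator evaluated at $\hat\theta$ therefore has expectation at least $\frac13$. So for some $s$ the expected error is at least $aR\Gamma_i/6$. ∎

### E.2 Proof of Proposition 3

Here $\theta_j$ denotes coordinate $j$. The following three cases cover all step sizes, and each instance belongs to the stated class.

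*Case 1: $\eta_j\le4$ for all $j\ge1$.* Give group $i$ the loss $-\theta_i$, so that $\Phi^*=-1$. Some $i$ has $\sum_t\pi_{t,i}\le T/c\le\frac18$. Its coordinate never exceeds $\frac12$, so the error is at least $\frac12$.

*Case 2: $e^{4\eta T}\le c-1$.* Give group 1 the loss $\theta_0+1$ and the other groups the loss $-\theta_0-1$, so that $\Phi^*=0$. The losses differ by at most 4, so $\pi_{t,1}\le\frac12$ for all $t\le T$. The weighted gradient in coordinate 0 is $2\pi_{t,1}-1\le0$. This coordinate stays nonnegative, and the error is at least 1.

*Case 3: $\eta_k>4$ for some $k\ge1$, and $e^{4\eta T}>c-1$.* Give group $k$ the loss $13+z\theta_k$, where $z=1$ with probability $\frac34$ and $z=-5$ otherwise. Give the other groups loss zero. Then $\mathbb Ez^2=7$ and $\Phi(\theta)-\Phi^*=(1-\theta_k)/2$.

The loss of group $k$ is at least 8, so $\pi_{t,k}\ge\frac12$ for $t\ge T/2+1$. From then on each step is longer than 2, and the next value of coordinate $k$ is $-\operatorname{sign}z$, which has mean $-\frac12$. This applies to $T/2-1\ge T/4$ of the averaged iterates. Hence $\mathbb E\bar\theta_k\le\frac58$, and the expected error is at least $\frac3{16}$. ∎
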